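# Existence of minimizers for elastic crystals with full lattice symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove, without any convexity hypothesis, that the energy of an elastic crystal or polycrystal attains its minimum if its density is invariant under $SL_n(\mathbb Z)$, lower semicontinuous and coercive on the space of lattices. The boundary datum is any orientation-preserving $C^2$ diffeomorphism, and the potential of the body force is any bounded Borel function of a Morse function. In the absence of body forces we give a necessary and sufficient condition for attainment, valid for Borel densities bounded from below.

**Keywords:** calculus of variations, nonconvex integrals, reparametrizations, elastic crystals.

**2020 Mathematics Subject Classification:** 49J10, 49J45, 74B20, 74N15.

## 1 Introduction

Our subject is the attainment of the minimum of the nonconvex integral

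$$I(u):=\int_\Omega \big[W(\nabla u(x)\,Q(x))+V(u(x))\big]\,dx\quad\text{on }\ \mathcal X:=u_0+W^{1,n}_0(\Omega,\mathbb R^n).\tag{1.1}$$

Here $n\ge2$, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $u_0$ is an orientation-preserving $C^2$ diffeomorphism defined near $\overline\Omega$, and $Q:\Omega\to SL_n(\mathbb R)$ is bounded and measurable. The function $W:\mathbb R^{n\times n}\to(-\infty,\infty]$ is a *crystal lagrangian*: it is Borel, bounded from below, infinite where $\det\xi\le0$, and

$$W(\xi\gamma)=W(\xi)\qquad\forall\,\gamma\in SL_n(\mathbb Z).\tag{1.2}$$

The invariance (1.2), see (Ericksen, 1980), says that the energy depends only on the deformed lattice $\xi\mathbb Z^n$. The field $Q$ is the texture of a polycrystal, and $V$ is the potential of a body force such as gravity. No coercivity in a Sobolev space is compatible with (1.2), and $W$ is in general not quasiconvex.

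For simple integrals with almost convex lagrangian, a true minimizer can be obtained by reparametrizing a relaxed one. This method originates in (Cellina and Ornelas, 2003) and (Carlota and Ornelas, 2007). In (Carlota and Chá) it is carried out with no semicontinuity in the state variable, under an extra hypothesis on the relaxed minimizer. It works because the nonconvexity lies along the orbits of the group of reparametrizations.

Our starting point is that (1.2) creates the same situation in several variables. Indeed, by (Chipot and Kinderlehrer, 1988) and (Fonseca, 1988), the relaxed energy of a crystal is a function of the Jacobian alone. The relaxed problem with loads was studied in (Fonseca and Tartar, 1989), and nonconvex functions of the Jacobian in (Mascolo and Schianchi, 1983). These results do not produce minimizers of (1.1).

The attainment question for crystals is raised in (Ball, 2002). It is usually studied with (1.2) cut down to a finite point group. Convex integration then gives minimizers for certain sets of wells, with no load and with boundary gradients in the interior of their hull; see (Müller and Šverák, 1999) and (Conti, Dolzmann and Kirchheim, 2007). We say nothing about that model. For the full group we prove the following.

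- If $W$ is lower semicontinuous (lsc) and coercive in the sense of Definition 4.1, and $V$ is a bounded Borel function of a Morse function, then (1.1) has a minimizer. It is a homeomorphism which lies, with its inverse, in every $W^{1,p}$, $p<\infty$ (Theorem 4.1).
- If $V=0$, a finite infimum is attained exactly when $W$ satisfies an almost convexity condition at the mean volume ratio (Theorem 4.2).
- For an unloaded single crystal with linear boundary datum, when one lattice is optimal, some minimizer has finitely many affine pieces on each compact subset of $\Omega$. Its gradient lies in $W^{s,p}$ whenever $sp<1$, while $BV$ is in general impossible (Corollary 4.3 and Remark 4.1).

For comparison with the last statement, the general scheme of (Rüland, Zillinger and Zwicknagl, 2018) reaches a range $sp<\theta_0$ with some $\theta_0<1$. The full range is known for origami maps, which fold (Dacorogna, Marcellini and Paolini, 2008).

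The proof reparametrizes $u_0$ twice. One reparametrization produces the optimal mass density, as the time change does for simple integrals. The other preserves volume and installs the optimal lattice at almost every point. It comes from Theorem 2.3, which says that every bounded measurable field of unimodular lattices can be straightened by a Sobolev homeomorphism fixing the boundary.

## 2 Lattice reparametrizations

In this section $\Omega$ is any bounded open set. We write $G:=SL_n(\mathbb R)$, $\Gamma:=SL_n(\mathbb Z)$ and $\delta_\Omega(x):=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$. Matrices carry the operator norm, so $|\xi^{-1}|\le|\xi|^{n-1}$ on $G$. The matrix units are denoted by $E_{ij}$.

**Definition 2.1.** A *reparametrization* of $\Omega$ is a homeomorphism $T$ of $\mathbb R^n$, equal to the identity outside $\Omega$, with $T,T^{-1}\in W^{1,p}_{\rm loc}$ for every $p<\infty$. A continuous map has *at most $N$ pieces* on a set if its graph over that set lies in the union of the graphs of $N$ affine maps.

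We shall use three elementary facts.

- A map with at most $N$ pieces on a cube is locally affine there outside $N^2$ hyperplanes.
- Composition on the right with a measure-preserving reparametrization preserves $\bigcap_{p<\infty}W^{1,p}(\Omega)$ and obeys the chain rule. This follows by smooth approximation and Hölder's inequality.
- (*Gluing.*) If a bi-Lipschitz homeomorphism of $\mathbb R^n$ is replaced, on disjoint open sets, by uniformly bi-Lipschitz maps with the same boundary values and the same images, the result is bi-Lipschitz.

Factorization into shears also underlies the relaxation theorems quoted above. We need it in the following form.

**Lemma 2.1.** *Let $m:=n^2-1$. There are off-diagonal matrix units $E_1,\dots,E_m$ such that*

$$\Phi(t):=(\mathrm{Id}+t_1E_1)\cdots(\mathrm{Id}+t_mE_m)$$

*maps $(0,\infty)^m$ diffeomorphically onto an open subset of $G$.*

*Proof.* Every $\xi\in G$ with $\xi_{21}\ne0$ has a unique factorization

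$$\xi=(\mathrm{Id}+sE_{12})\begin{pmatrix}1&0\\ a&\mathrm{Id}\end{pmatrix}\begin{pmatrix}1&0\\0&\xi'\end{pmatrix}\begin{pmatrix}1&b^T\\0&\mathrm{Id}\end{pmatrix},\qquad a_1\neq0,\quad \xi'\in SL_{n-1}(\mathbb R).$$

Indeed $s=(\xi_{11}-1)/\xi_{21}$, and Gaussian elimination then gives $a,b,\xi'$ as smooth functions of $\xi$. The second and fourth factors are products of $n-1$ elementary shears each. Induction on $n$ finishes the proof. □

The next construction refines a laminate towards the boundary, as in (Kohn and Müller, 1994). The change of scale is made without error by sliding points along nested rectangles. Related exact constructions with nested polygons appear in (Cesana et al., 2020).

**Proposition 2.2.** *Let $F\in G$ with $|F|\le\Lambda$. There is a measure-preserving bi-Lipschitz homeomorphism $T$ of $\mathbb R^n$ such that:*

*(i) $T(x)=Fx$ outside $\Omega$, and $\nabla T\in\Gamma$ a.e. in $\Omega$;*

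*(ii) for some $N$, the map $T$ has at most $N$ pieces on every cube in $\Omega$ whose diameter does not exceed its distance from $\partial\Omega$;*

*(iii) $|\nabla T|\le C$ and $|\{x\in\Omega:\nabla T(x)\ne\mathrm{Id}\}|\le C\,|F-\mathrm{Id}|\,|\Omega|$, with $C=C(n,\Lambda)$.*

*Proof.* **(a)** Suppose first that $F=\mathrm{Id}+tE_{12}$ with $0<t<1$. Let $\zeta$ be the continuous odd $2$-periodic function with $\zeta'=1-t$ on $(0,t)$ and $\zeta'=-t$ on $(t,1)$. Put $h_j:=2^{-j}$, $\zeta_j(s):=h_j\zeta(s/h_j)$, $f_j:=\zeta_j-\zeta_{j+1}$, and

$$S_j(x):=x+\big(tx_2+\zeta_j(x_2)\big)e_1,\qquad Z_j(x):=x+f_j(x_2)e_1.$$

Then $\nabla S_j\in\{\mathrm{Id},\mathrm{Id}+E_{12}\}$, $S_j\to F$ uniformly, and $S_j=S_{j+1}\circ Z_j$. The function $f_j$ is odd and $2h_j$-periodic, with slopes in $\{0,\pm1\}$. Hence $|f_j(r)|\le\min(r,h_j-r)$ on $[0,h_j]$.

**(b)** Let $\kappa:=2^n$. We construct homeomorphisms $Y_j$ of $\mathbb R^n$, with at most $C$ pieces on each cube of side $h_j$, such that

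$$\begin{gathered}\nabla Y_j\in\Gamma,\qquad|\nabla Y_j|\le C,\qquad|Y_j(x)-x|\le\kappa h_j/8,\\ Y_j=\mathrm{id}\ \text{ on }\{\delta_\Omega\le\kappa h_j\},\qquad Y_j=Z_j\ \text{ on }\{\delta_\Omega\ge Ch_j\},\end{gathered}\tag{2.1}$$

where $C=C(n)$. We drop the index $j$ and write $x'=(x_3,\dots,x_n)$.

Consider in $\mathbb R^{n-2}$ the $2^{n-2}$ translates of the grid of side $4h$ by the vectors of $\{0,2h\}^{n-2}$. Let $\chi_i(x')$ be the distance to the walls of the $i$-th grid, so that $\sum_i\chi_i\ge h$. Let $\psi_i$ be the truncation of $f(x_2)$ at the levels $\pm(\chi_1+\dots+\chi_i)$, with $\psi_0:=0$, and put $\varphi_i:=\psi_i-\psi_{i-1}$. If $n=2$, simply take $\varphi_1:=f$.

Then $\sum_i\varphi_i=f$ and $|\varphi_i|\le|f|$. Each $\varphi_i(x_2,x')$ is piecewise affine with bounded integer gradient, is odd and $2h$-periodic in $x_2$, and vanishes on the walls of the $i$-th grid.

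Fix $i$. Divide $\mathbb R^n$ into tubes $\mathbb R\times[2lh,(2l+2)h]\times K'$, where $l\in\mathbb Z$ and $K'$ is a cube of the $i$-th grid. Cut each tube into bricks of length $4h$, and keep those contained in $\{\delta_\Omega>\kappa h\}$. After a translation in $x_2$, a maximal run of kept bricks is a box $[a,b]\times[0,2h]\times K'$.

For $0\le r<h$ and $x'\in K'$, slide the boundary of the rectangle $[a+r,b-r]\times[r,2h-r]$ counterclockwise along itself, through the signed length $\varphi_i(r,x')$. Leave the remaining points fixed. This is a homeomorphism of the box which fixes its boundary and moves points by at most $h/2$. Its inverse is obtained from $-\varphi_i$.

Since $|\varphi_i|\le h-r$, a point passes at most one corner. A point of the lower side which passes no corner, respectively the lower right corner, goes to

$$(x_1+\varphi_i,\ x_2,\ x'),\qquad\text{respectively}\qquad(b-x_2,\ x_1+2x_2+\varphi_i-b,\ x'),$$

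where $\varphi_i=\varphi_i(x_2,x')$. Both gradients belong to $\Gamma$. The other cases follow by conjugation with signed permutation matrices, which preserves $\Gamma$. For $a+2h\le x_1\le b-2h$ the map equals $x+\varphi_ie_1$; on the upper sides this uses $\varphi_i(2h-r,x')=-\varphi_i(r,x')$.

Do this on every run and extend by the identity. The composition of the resulting $2^{n-2}$ maps satisfies (2.1).

**(c)** Fix an integer $j_0$ and set

$$T_j:=S_{j+1}\circ Y_j\circ\dots\circ Y_{j_0}\qquad(j\ge j_0).$$

Outside $\Omega$ we have $T_j=S_{j+1}$. For $x\in\Omega$, let $k=k(x)$ be the least integer $k\ge j_0$ with $\delta_\Omega(x)>\kappa h_k$. The maps $Y_j$ with $j<k$ fix $x$, and all later ones together move it by at most $\kappa h_k/4$. So there is $q=q(n)$ such that $Y_j$ acts as $Z_j$ on the orbit of $x$ when $j>k+q$. As $S_{j+1}\circ Z_j=S_j$, we get

$$T_j(x)=S_{k+q+1}\circ Y_{k+q}\circ\dots\circ Y_k(x)\qquad\forall\,j\ge k+q.\tag{2.2}$$

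For smaller $j$, even fewer factors act on $x$. Therefore the $T_j$ are bi-Lipschitz with a constant depending only on $n$, and they converge to a bi-Lipschitz homeomorphism $T$ satisfying (i). Its Jacobian is $1$ a.e.

On a cube as in (ii), $k(x)$ takes at most two values. The diameter of the cube is at most $2\kappa h_k$ if $k>j_0$, and at most $\operatorname{diam}\Omega$ in any case. Thus (2.2) gives (ii).

Finally, $T=S_{j_0}$ on $\{\delta_\Omega\ge C'h_{j_0}\}$. Hence $|\{x\in\Omega:\nabla T\ne\mathrm{Id}\}|\le2t|\Omega|$ if $j_0$ is large.

**(d)** Conjugation with signed permutation matrices covers all shears $\mathrm{Id}+tE_{ij}$ with $|t|<1$. For $F\in\Gamma$, the linear map itself satisfies (i) and (ii).

If $T'$ satisfies (i) and (ii) for $(\Omega,F')$, and $T''$ does so for $(F'\Omega,F'')$, then $T''\circ T'$ does so for $(\Omega,F''F')$. For (ii), note that $T'$ changes distances to the boundary by a bounded factor.

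For $F$ near $\mathrm{Id}$, Lemma 2.1 gives $F=\Phi(t)\Phi(1,\dots,1)^{-1}$ with $|t_l-1|\le C|F-\mathrm{Id}|$. Write

$$\mathrm{Id}+t_lE_l=(\mathrm{Id}+E_l)\big(\mathrm{Id}+(t_l-1)E_l\big)$$

and compose the maps corresponding to all these factors. Outside a subset of $\Omega$ of measure at most $C|F-\mathrm{Id}||\Omega|$, each small shear contributes the gradient $\mathrm{Id}$, and the integer factors cancel. This proves (iii) near $\mathrm{Id}$. Since $G$ is connected, every $F\in G$ with $|F|\le\Lambda$ is a product of boundedly many such matrices. □

**Theorem 2.3.** *For every bounded measurable $M:\Omega\to G$ there is a measure-preserving reparametrization $T$ of $\Omega$ such that*

$$\nabla T(x)\,M(x)\in\Gamma\qquad\text{a.e. in }\Omega.$$

*If $M$ is continuous at almost every point, $T$ can be chosen bi-Lipschitz.*

*Proof.* **(a)** Choose uniformly bounded maps $M_k:\Omega\to G$, each constant on the intersections of $\Omega$ with the cubes of some grid, such that $M_0=\mathrm{Id}$ and $\|M_k-M\|_{L^1}\le2^{-k^2}$ for $k\ge1$.

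Starting from $T_0=\mathrm{id}$, we construct bi-Lipschitz reparametrizations $T_k$ with $\gamma_k:=\nabla T_kM_k\in\Gamma$ a.e. in $\Omega$. Each $T_k$ will be affine on the members $O$ of a countable disjoint family of open sets covering almost all of $\Omega$.

Given $T_k$, refine its family so that $M_k$ and $M_{k+1}$ are constant on each $O$. There $T_k(x)=\gamma_kM_k^{-1}x+b$. Let $S$ be given by Proposition 2.2 for the set $M_{k+1}^{-1}O$ and the matrix $M_k^{-1}M_{k+1}$, and put

$$T_{k+1}(x):=\gamma_k\,S(M_{k+1}^{-1}x)+b\qquad\text{on }O.$$

This map has the same boundary values and image as $T_k|_O$, and $\gamma_{k+1}=\gamma_k\nabla S\in\Gamma$. By (iii),

$$|\gamma_k|\le C^k,\qquad|\{\gamma_{k+1}\ne\gamma_k\}|\le C\|M_{k+1}-M_k\|_{L^1}\le C'2^{-k^2}.$$

Gluing and (ii) complete the induction.

These estimates show that $\gamma_k$ converges in every $L^p$, $p<\infty$, to a $\Gamma$-valued map $\gamma$. So $\nabla T_k\to\gamma M^{-1}$ in every $L^p(\Omega)$, and $T_k$ converges uniformly to a map $T$.

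The $T_k$ preserve measure, hence so does $T$. For the same reason, the inequality $|(\nabla T_k)^{-1}|\le|\nabla T_k|^{n-1}$ bounds $T_k^{-1}$ in every $W^{1,p}_{\rm loc}$. A subsequence converges uniformly, and its limit is the inverse of $T$. This proves the first assertion.

**(b)** Now let $M$ be continuous a.e. Put $U:=\Phi((0,1)^m)$, a bounded open subset of $G$, and fix $\xi_0\in U$. By Vitali's theorem, almost all of $\Omega$ is covered by disjoint balls in $\Omega$, with centres $x_i$, on which $\xi_0M(x_i)^{-1}M(x)\in U$.

Perform the first step of (a) with $M_1:=M(x_i)\xi_0^{-1}$ on the $i$-th ball. On each of its open sets $O$, the resulting map has the form $\gamma Bx+b$. Here $\gamma\in\Gamma$ and $B=M_1^{-1}$ are uniformly bounded, and $BM(x)\in U$ on $O$. By gluing, it suffices to find a homeomorphism $S$ equal to $B$ outside $O$, with $\nabla S\,M\in\Gamma$ a.e. in $O$ and with bi-Lipschitz constant independent of $O$.

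Let $\mathcal S_0$ be the set of smooth diffeomorphisms $S$ of $\mathbb R^n$ which equal $B$ outside a compact subset of $O$ and satisfy $\nabla S\,M\in U$ on $O$. It contains $B$, and its members are bi-Lipschitz with a constant of the required kind. We claim that, for some $c>0$, each $S\in\mathcal S_0$ is a uniform limit of maps $\tilde S\in\mathcal S_0$ with

$$\int_O|\nabla\tilde S-\nabla S|^2\ \ge\ c\int_O\operatorname{dist}^2(\nabla S\,M,\Gamma).\tag{2.3}$$

Granting this, we use the Baire argument of (Kirchheim, 2003). On the uniform closure of $\mathcal S_0$, the map $S\mapsto\nabla S\in L^2(O)$ is a pointwise limit of continuous maps, by mollification. So it has a point of continuity $S$. Take $S_k\to S$ with $S_k\in\mathcal S_0$, and corresponding maps $\tilde S_k\to S$ satisfying (2.3). Both sequences of gradients tend to $\nabla S$ in $L^2$, whence $\nabla S\,M\in\Gamma$ a.e. in $O$.

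**(c)** To prove the claim, let $x_0\in O$ be a point of continuity of $M$. Write $\nabla S(x_0)M(x_0)=\Phi(t)$, and suppose that $\Delta:=\operatorname{dist}(\Phi(t),\Gamma)>0$.

Since $\Phi(\{0,1\}^m)\subset\Gamma$, some $t_l$ is at distance at least $c\Delta$ from $\{0,1\}$. Adding $s$ to $t_l$ multiplies $\Phi(t)$ on the right by a conjugate of $\mathrm{Id}+sE_l$, the conjugating matrix being bounded in $G$. So, in suitable orthonormal coordinates,

$$\nabla S(x_0)\,(\mathrm{Id}+s\,e_1\otimes e_2)\,M(x_0)\in U\qquad\text{for }|s|\le\sigma:=c'\Delta.$$

Take a smooth cut-off function $0\le\chi\le1$ supported in $B_r(x_0)$ and equal to $1$ on $B_{r/2}(x_0)$. Put

$$\psi:=-\sigma\varepsilon^2\chi\cos(x_2/\varepsilon),\qquad w:=(\partial_2\psi,-\partial_1\psi,0,\dots,0).$$

Then $\operatorname{div}w=0$, $w=O(\varepsilon)$, $w_2=O(\varepsilon^2)$, and $\nabla w=\sigma\chi\cos(x_2/\varepsilon)\,e_1\otimes e_2+O(\varepsilon)$. Along a trajectory of $w$, the matrix $\nabla w$ changes by $O(\varepsilon)$ in unit time. Hence the time-one flow $Y$ preserves volume and

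$$Y=\mathrm{id}+O(\varepsilon),\qquad\nabla Y=\mathrm{Id}+\sigma\chi\cos(x_2/\varepsilon)\,e_1\otimes e_2+O(\varepsilon).$$

For all small $r$, and then all small $\varepsilon$, the map $\tilde S:=S\circ Y$ lies in $\mathcal S_0$ and satisfies (2.3) with $B_r(x_0)$ in place of $O$. By Vitali's theorem, finitely many disjoint such balls carry half of the right-hand integral in (2.3). Modifying $S$ on these balls proves the claim. □

## 3 Reparametrizations with prescribed density

From now on $\Omega$, $u_0$ and $Q$ are as in (1.1), and $D:=u_0(\Omega)$. We fix a *Morse function* $\theta$, that is, a $C^\infty$ function near $\overline D$ whose critical points, if any, are nondegenerate.

A general bounded positive density is not the Jacobian of a bi-Lipschitz map (Burago and Kleiner, 1998). The densities we need, however, are rough in one variable only. A one-dimensional change of parameter removes this roughness, after which the flow method of (Moser, 1965) applies.

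**Proposition 3.1.** *Let $R:\mathbb R\to(0,\infty)$ be Borel, with $R$ and $1/R$ bounded and $\int_DR(\theta)=|\Omega|$. There is a bi-Lipschitz homeomorphism $u_c:\overline\Omega\to\overline D$, equal to $u_0$ on $\partial\Omega$, with*

$$R(\theta(u_c))\det\nabla u_c=1\qquad\text{a.e.}$$

*If $\theta$ is linear and $R$ has finitely many discontinuities, then $\nabla u_c$ has a representative which is continuous a.e.*

*Proof.* **(a)** Let $D'$ be $D$ minus the finitely many critical points of $\theta$, and let $\delta:=\delta_{D'}$. Then $|\nabla\theta|\ge c\delta$ on $D'$. Let $r$ be a regularized distance (Stein, 1970, Ch. VI): it is smooth in $D'$, with $c\delta\le r\le\delta$ and $|\nabla^jr|\le C_j\delta^{1-j}$.

Let $\eta$ be a standard mollifier, and let $\phi_s$ be the flow of $X:=\nabla\theta/|\nabla\theta|^2$. For $z\in D'$ set

$$H(s):=\int_0^sR,\qquad\tilde H(z):=\int H\big(\theta(z+\varepsilon r(z)y)\big)\,\eta(y)\,dy,$$

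$$\tau:=H^{-1}(\tilde H)-\theta,\qquad\Psi_1(z):=\phi_{\tau(z)}(z).$$

Outside $D'$ put $\Psi_1:=\mathrm{id}$.

To estimate these functions near $z_0\in D'$, dilate space so that $\delta(z_0)=1$, and multiply $\theta$ by a positive constant so that $|\nabla\theta(z_0)|=1$. Rescaling the argument of $R$ accordingly leaves the construction and the bounds on $R$ unchanged. Since originally $|\nabla\theta|\ge c\delta$, the derivatives of $\theta$, $X$ and $r$ of each order are now bounded on a ball of fixed radius, uniformly in $z_0$.

On this ball, $X\cdot\nabla\tilde H$ is an average of values of $R$ multiplied by factors $1+O(\varepsilon)$. Thus, for a small fixed $\varepsilon$,

$$c\le X\cdot\nabla\tilde H\le C,\qquad|\tau|\le C\varepsilon,\qquad|\nabla\tau|\le C,\qquad|\nabla^2\tilde H|\le C_\varepsilon.$$

The last bound holds because $\nabla\tilde H$ is the integral of the bounded function $\nabla(H\circ\theta)$ against a kernel that is smooth in $z$.

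Back in the original scale, $\Psi_1$ is well defined, moves $z$ by at most $\delta(z)/2$, and is Lipschitz on $\mathbb R^n$. It maps each flow line in $D'$ into itself. It does so in a strictly increasing way, because $H(\theta(\Psi_1))=\tilde H$. Hence it is injective, and therefore a homeomorphism of $\mathbb R^n$.

Almost everywhere in $D'$ we have

$$\nabla\Psi_1=(\nabla\phi_s)|_{s=\tau}\,(\mathrm{Id}+X\otimes\nabla\tau),\qquad R(\theta+\tau)\,(1+X\cdot\nabla\tau)=X\cdot\nabla\tilde H.$$

Consequently

$$R(\theta(\Psi_1))\det\nabla\Psi_1=\rho_1:=(X\cdot\nabla\tilde H)\,(\det\nabla\phi_s)|_{s=\tau},\tag{3.1}$$

where $c\le\rho_1\le C$ and $|\nabla\rho_1|\le C/\delta$. In particular $\Psi_1$ is quasiconformal with Jacobian bounded below, so its inverse is Lipschitz too.

**(b)** Let $\rho_0:=\det\nabla(u_0^{-1})$ and $f:=\rho_0-\rho_1$. Then $\int_Df=0$, $|f|\le C$ and $|\nabla f|\le C/\delta$. We seek a Lipschitz field $J$ on $\mathbb R^n$ with

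$$\operatorname{div}J=f\ \text{ in }D',\qquad|J|\le C\delta.\tag{3.2}$$

The set $D'$ is a finite union of open sets $D_i$, each star-shaped with respect to a ball $B_i$; near a puncture use half-balls. Let $\delta_i:=\delta_{D_i}$, let $r_i$ be the corresponding regularized distances, extended by zero, and put $f_i:=fr_i^2/\sum_lr_l^2$. Then $|f_i|\le C$ and $|\nabla f_i|\le C/\delta_i$ in $D_i$.

Take $\omega_i\in C_c^\infty(B_i)$ with integral $1$. Bogovskii's formula (Galdi, 2011, §III.3),

$$J_i(x):=\int_{D_i}k(x,x-y)f_i(y)\,dy,\qquad k(x,z):=z\int_0^\infty\omega_i(x+sz)(1+s)^{n-1}ds,$$

gives $\operatorname{div}J_i=f_i-\omega_i\int f_i$. On bounded sets, $|k|+|\nabla_xk|\le C|z|^{1-n}$ and $|\nabla_zk|\le C|z|^{-n}$.

If $y\in D_i$ and $k(x,x-y)\ne0$, then $x$ lies on a segment from $y$ to $\operatorname{supp}\omega_i$. Star-shapedness then yields $|x-y|\le C\delta_i(x)$. Hence $|J_i|\le C\delta_i$.

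To bound $\nabla J_i$ near $x_0\in D_i$, put $\ell:=\delta_i(x_0)$ and split $f_i$ by a cut-off function supported in $B_{\ell/2}(x_0)$. In the near part, substitute $z=x-y$ before differentiating; the result is at most $C\ell^{-1}\int_{|z|\le\ell}|z|^{1-n}dz\le C$. In the far part, differentiate the kernel; the result is at most $C\int_{c\ell\le|z|\le C\ell}|z|^{-n}dz\le C$. So $J_i$ is Lipschitz.

The remainder $\sum_i\omega_i\int f_i$ lies in $C_c^\infty(D')$ and has integral zero. As $D'$ is connected, it is the divergence of a field in $C_c^\infty(D')$. Adding that field to $\sum_iJ_i$ gives (3.2).

**(c)** Put $\rho_t:=(1-t)\rho_0+t\rho_1$. By (3.2), the fields $w_t:=J/\rho_t$, extended by zero outside $D'$, are uniformly Lipschitz, and $\partial_t\rho_t+\operatorname{div}(\rho_tw_t)=0$. Their time-one flow $\Psi_2$ is therefore a bi-Lipschitz reparametrization of $D$ with $\rho_1(\Psi_2)\det\nabla\Psi_2=\rho_0$. By (3.1), $u_c:=\Psi_1\circ\Psi_2\circ u_0$ is as required.

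If $\theta$ is linear, then $\det\nabla\phi_s=1$ and $\rho_1$ is smooth in $D$. The $f_i$ are then $C^1$ in $D$. By the splitting used in (b), so is $J$, and hence so is $\Psi_2$. Finally,

$$\nabla\tau=\nabla\tilde H/R(H^{-1}(\tilde H))-\nabla\theta$$

is continuous outside finitely many level sets of $\tilde H$, which are null. □

**Corollary 3.2.** *Let $A$ be a Borel map from $\mathbb R$ into a compact subset of $GL_n^+(\mathbb R)$, with $\int_D(\det A(\theta))^{-1}=|\Omega|$. There is a homeomorphism $u:\overline\Omega\to\overline D$ in $\mathcal X$, with $u,u^{-1}\in W^{1,p}$ for all $p<\infty$, such that*

$$\nabla u\,Q\in A(\theta(u))\,\Gamma\qquad\text{a.e. in }\Omega.\tag{3.3}$$

*It can be chosen bi-Lipschitz if $\theta$ is linear, $A$ has finitely many discontinuities and $Q$ is continuous a.e.*

*Proof.* Take $u_c$ from Proposition 3.1 with $R:=1/\det A$. The field $M:=(\nabla u_c)^{-1}A(\theta(u_c))$ is bounded and $G$-valued. Theorem 2.3 provides $T$ and $S$ with $\nabla T\,M\in\Gamma$ and $\nabla S\,Q\in\Gamma$ a.e. Put $u:=u_c\circ T^{-1}\circ S$. With $z=T^{-1}(S(x))$, the chain rule gives

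$$\nabla u(x)Q(x)=A(\theta(u(x)))\,\big(\nabla T(z)M(z)\big)^{-1}\big(\nabla S(x)Q(x)\big),$$

which is (3.3). Under the additional hypotheses, $M$ and $Q$ are continuous a.e., so $T$ and $S$ may be taken bi-Lipschitz. □

## 4 Main result

**Definition 4.1.** A crystal lagrangian $W$ is *coercive* if

(C1) $W(\xi)\to\infty$ as $\min\{|\xi k|:k\in\mathbb Z^n\setminus\{0\}\}\to0$, and

(C2) $W(\xi)/\det\xi\to\infty$ as $\det\xi\to\infty$.

An example is $W(\xi)=\sum_{k\ne0}|\xi k|^{-q}+(\det\xi)^2$ on $GL_n^+(\mathbb R)$, with $q>n$.

We use Mahler's compactness theorem (Cassels, 1959, Ch. V) in the following form. A subset of $GL_n^+(\mathbb R)$ on which the determinant is bounded, and the minimum in (C1) is bounded away from zero, lies in $K\Gamma$ for some compact $K\subset GL_n^+(\mathbb R)$. We write $d:=|D|/|\Omega|$ for the mean volume ratio.

**Theorem 4.1.** *Let $\Omega$, $u_0$ and $Q$ be as in (1.1), and let $W$ be an lsc coercive crystal lagrangian. Let $V$ be a bounded Borel function with $V=g\circ\theta$ on $D$, where $g$ is bounded and Borel and $\theta$ is a Morse function.*

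*Then $I$ attains its minimum on $\mathcal X$ at a homeomorphism $u:\overline\Omega\to\overline D$ with $u,u^{-1}\in W^{1,p}$ for every $p<\infty$.*

*This minimizer can be chosen bi-Lipschitz if $Q$ is continuous a.e. and either $V=0$, or $V$ is linear on $D$ and $W$ is real-analytic on $GL_n^+(\mathbb R)$.*

*Proof.* If $I\equiv\infty$, take $u=u_0$. We exclude this case from now on.

**(a)** Let $v\in\mathcal X$ have finite energy, so that $\det\nabla v>0$ a.e. Then

$$\int_\Omega f(v)\det\nabla v\,dx=\int_Df\,dy\qquad\text{for every bounded Borel }f.\tag{4.1}$$

For $f\in C_c(\mathbb R^n)$ this follows from the degree formula, by approximating $v-u_0$ in $W^{1,n}$ with test functions. Both sides are finite positive measures in $f$, so the general case follows. In particular, $v\in D$ a.e. and $\det\nabla v$ has mean $d$.

Suppose first that $\det\xi-d$ does not take both signs on $\{W<\infty\}$. Then every such $v$ has $\det\nabla v=d$ a.e., and $\int_\Omega V(v)=d^{-1}\int_DV$ by (4.1). By (C1), Mahler's theorem and lower semicontinuity, $W$ has a minimum point $A$ on $\{\det\xi=d\}$. Corollary 3.2, with this constant $A$ and a linear $\theta$, gives the minimizer.

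So we may assume that there are matrices $\xi_1,\xi_2$ of finite energy with $\det\xi_1<d<\det\xi_2$.

**(b)** Define the pressure

$$P(c):=\sup_{\det\xi>0}\frac{c-W(\xi)}{\det\xi},\qquad c\in\mathbb R.\tag{4.2}$$

Let $c$ range over a compact interval. A matrix whose quotient in (4.2) is at least that of $\xi_1$ satisfies $W(\xi)\le C(1+\det\xi)$. By (C2), both $\det\xi$ and $W(\xi)$ are then bounded. By (C1), Mahler's theorem and (1.2), we may restrict $\xi$ to a fixed compact semialgebraic set $K\subset GL_n^+(\mathbb R)$.

Hence the supremum is attained, and $P$ is finite and convex. Moreover, the set $\mathcal K$ of pairs $(c,\xi)$ with $\xi\in K$ maximizing is compact.

If $(c,\xi)\in\mathcal K$, then $1/\det\xi$ is a subgradient of $P$ at $c$. Taking one-sided limits of maximizers, we find at each interior point $c$ maximizers $A_\pm(c)\in K$ with

$$1/\det A_\pm(c)=P'_\pm(c).$$

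Outside the countably many corners of $P$, we let both be the lexicographically least maximizer in $K$. Then $A_\pm$ are Borel.

If $W$ is real-analytic, then $\mathcal K$, $P$ and this selection are bounded and subanalytic. By the monotonicity theorem, such functions of one variable are $C^1$ outside a finite set (van den Dries and Miller, 1996). In that case $A_\pm$ have finitely many discontinuities.

**(c)** The convex function $\mu\mapsto\int_DP(\mu-V)-\mu|\Omega|$ is bounded from below by

$$\mu\big(|D|/\det\xi_i-|\Omega|\big)-C,\qquad i=1,2.$$

These two slopes have opposite signs, so the function has a minimum point $\mu$. There

$$\int_DP'_-(\mu-V)\ \le\ |\Omega|\ \le\ \int_DP'_+(\mu-V).$$

Take the interval in (b) so large that its interior contains the closure of the range of $\mu-g$. Set

$$A(s):=\begin{cases}A_+(\mu-g(s))&\text{for }s<s_0,\\ A_-(\mu-g(s))&\text{for }s\ge s_0.\end{cases}$$

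The level sets of $\theta$ are null, so $\int_D(\det A(\theta))^{-1}$ depends continuously on $s_0$. We choose $s_0$ to make it equal to $|\Omega|$. This step takes the place of Liapunov's theorem.

**(d)** For $v\in\mathcal X$ of finite energy, (4.2) and $\det Q=1$ give

$$W(\nabla v\,Q)+V(v)\ \ge\ \mu-P(\mu-V(v))\det\nabla v\qquad\text{a.e.}\tag{4.3}$$

By (4.1), it follows that

$$I(v)\ \ge\ \mu|\Omega|-\int_DP(\mu-V).$$

Let $u$ be given by Corollary 3.2 for the map $A$ of (c). By (3.3) and (1.2), equality holds a.e. in (4.3) for $v=u$. Hence $u$ is a minimizer.

For the last assertion, take $\theta(y)=y_n$ and $g=0$ if $V=0$. Otherwise take for $\theta$ the linear function $V$, and for $g$ a truncation of the identity. In both cases $A$ has finitely many discontinuities, and Corollary 3.2 gives a bi-Lipschitz map. □

Without body forces, neither semicontinuity nor coercivity is needed to decide the question. Put

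$$W_c(d):=\inf\big\{(1-\alpha)W(\xi_1)+\alpha W(\xi_2)\ :\ (1-\alpha)\det\xi_1+\alpha\det\xi_2=d\big\},$$

where $\alpha\in[0,1]$ and $\xi_1,\xi_2$ have finite energy. By analogy with (Carlota and Ornelas, 2007), call $W$ *almost convex at the volume $d$* if this infimum is attained.

**Theorem 4.2.** *Let $\Omega$, $u_0$ and $Q$ be as in (1.1), let $W$ be any crystal lagrangian, and let $V=0$. Then $\inf_{\mathcal X}I=|\Omega|\,W_c(d)$. If this number is finite, it is attained if and only if $W$ is almost convex at the volume $d$. In that case some minimizer is a homeomorphism as in Theorem 4.1, bi-Lipschitz if $Q$ is continuous a.e.*

*Proof.* Let $(\alpha,\xi_1,\xi_2)$ be admissible. Cut $D$ by a hyperplane $\{y_n=s_0\}$ into parts of measures $(1-\alpha)|\Omega|\det\xi_1$ and $\alpha|\Omega|\det\xi_2$. Apply Corollary 3.2 with $\theta(y)=y_n$, and with $A(\theta)$ equal to $\xi_1$ on the first part and to $\xi_2$ on the second. The preimages of the two parts have measures $(1-\alpha)|\Omega|$ and $\alpha|\Omega|$. Hence

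$$I(u)=|\Omega|\big[(1-\alpha)W(\xi_1)+\alpha W(\xi_2)\big].$$

Conversely, let $I(v)<\infty$. By (4.1), the point $(d,I(v)/|\Omega|)$ is the mean of an integrable function with values in the planar set $\{(\det\xi,W(\xi)):W(\xi)<\infty\}$. In finite dimension such a mean belongs to the convex hull of the set, hence to a triangle with vertices in it. Moving vertically down to a side of this triangle, we obtain an admissible triple of energy at most $I(v)/|\Omega|$. All the assertions follow. □

**Corollary 4.3.** *Let $W$ be a crystal lagrangian, $V=0$, $Q=\mathrm{Id}$ and $u_0(x)=Fx$. Suppose that $W(A)=W_c(\det F)<\infty$ for some $A$ with $\det A=\det F$. Then $I$ has a bi-Lipschitz minimizer $u$ with finitely many pieces on each compact subset of $\Omega$. Its gradient takes finitely many values, and $\nabla u\in W^{s,p}(\Omega)$ whenever $p\ge1$ and $0<sp<1$.*

*Proof.* Take $u:=AT$, with $T$ given by Proposition 2.2 for the matrix $A^{-1}F$. Its gradient lies in a bounded, hence finite, subset of $A\Gamma$. By Theorem 4.2 it is a minimizer.

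A Lipschitz domain has $O(\ell^{1-n})$ Whitney cubes of each dyadic side $\ell$. In each of them, $\nabla u$ is locally constant outside $N^2$ hyperplanes. So, for small $\varepsilon$, the points $x$ for which $\nabla u$ is not constant on $B_\varepsilon(x)\cap\Omega$ form a set of measure at most $C\varepsilon\log(1/\varepsilon)$. This makes the Gagliardo seminorm finite for $sp<1$. □

**Remark 4.1.** The following examples mark the limits of these results. In all three, $\Omega$ is a ball and $W\ge0$ is a crystal lagrangian vanishing exactly on $SO(n)\Gamma$.

*(i) The gradient need not be $BV$.* Let $Q=\mathrm{Id}$, $V=0$ and $u_0(x)=Fx$ with $F\in G\setminus SO(n)\Gamma$. The minimum is $0$. If a minimizer had $\nabla u\in BV(\Omega)$, the trace of $\nabla u$ would lie in $SO(n)\Gamma$ and would agree with $F$ on almost every tangent hyperplane. For some $\gamma\in\Gamma$, the quadratic form $|\gamma e|^2-|Fe|^2$ would then vanish on infinitely many hyperplanes, hence identically. This contradicts the choice of $F$.

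*(ii) Lipschitz minimizers need not exist.* Let $u_0=\mathrm{id}$ and $V=0$. Choose a Borel set $E\subset\mathbb R$ such that both $E$ and its complement meet every interval in positive measure. Put $Q=\mathrm{Id}$ where $x_n\in E$, and $Q=\operatorname{diag}(\lambda,\lambda^{-1},1,\dots,1)$ elsewhere, with $\lambda^2$ irrational.

The minimum is again $0$. For a minimizer, $|\partial_1u|^2$ is a positive integer on the first region and $\lambda^{-2}$ times a positive integer on the second. If $u$ were Lipschitz, its two essential suprema would be attained, and so would differ. But each region contains a dense family of chords parallel to $e_1$ along which its own bound holds. By continuity of $u$ that bound holds on all such chords, so the two suprema coincide, a contradiction.

*(iii) The potential must be autonomous.* In the setting of (i), add $|u(x)-Fx|^2$ to the integrand. Proposition 2.2, applied on the cells of a fine grid, shows that the infimum is still $0$. It is not attained.

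**Remark 4.2.** For $n=2,3$, the Lennard-Jones energy $\sum_{k\ne0}(|\xi k|^{-12}-|\xi k|^{-6})$ satisfies (C1) but not (C2). For such lagrangians, lsc and finite on $GL_n^+(\mathbb R)$, Theorem 4.1 remains true under sufficient compression.

Indeed, $P(c)>0$ for $c>\inf W$, and this bounds $\det\xi$ and $W(\xi)$ in step (b) without (C2). Put $c_0:=\inf W+1$, and in step (c) minimize over $\mu\ge c_0+\sup|g|$. If $1/d>P'_+(c_0+2\sup|g|)$, the minimum exists and is not at the endpoint. The rest of the proof is unchanged.

## Conclusion

Full lattice symmetry does for multiple integrals what almost convexity does for simple ones: it allows a relaxed minimizer to be reparametrized into a true one. Under the hypotheses of Theorem 4.1 this gives minimizers with no convexity of $W$, no continuity of the texture and no semicontinuity of $g$. Potentials that are not functions of a Morse function, and boundary data less regular than $C^2$, have not been treated here. For them, the missing ingredient is a substitute for Proposition 3.1.
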